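# A Combinatorial Dimension Characterizes Exact Generalization of (Regularized) Wasserstein Distributionally Robust Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Wasserstein distributionally robust model generalizes exactly if its empirical objective, at a slightly enlarged radius, bounds the risk under every shift of a given size, with no additive error. Existing results give sufficient conditions for this property. We give a necessary and sufficient one. For every class of continuous losses and every continuous transport cost on a compact space, with or without entropic regularization, one combinatorial dimension determines the distribution-free sample complexity, up to logarithmic factors in the accuracy and a constant factor in the range of radii. In the same sense, no other certificate improves on the empirical robust risk. As applications, we show that every semialgebraic model has an optimal enlargement of order $n^{-\beta}$, with $\beta\in[1/4,1/2]$ rational. For regression with norm-bounded ReLU networks of arbitrary width and input dimension, the optimal enlargement for shifts of size $\rho$ is of order $(\rho/n)^{1/3}$.

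## 1 Introduction

### 1.1 Exact generalization of Wasserstein distributionally robust models

Let $\mathcal F$ be a class of losses, $P$ an unknown data distribution, and $\widehat P_n$ the empirical distribution of $n$ independent samples. Wasserstein distributionally robust optimization (WDRO) replaces the empirical risk of $f$ by $\widehat{\mathcal R}_{\rho^2}(f)$, its largest expectation over the Wasserstein ball of radius $\rho$ around $\widehat P_n$. Write $\mathcal R_{\rho^2}(f)$ for the same quantity around $P$. The statistical appeal of WDRO is the inequality

$$\forall f\in\mathcal F,\qquad \widehat{\mathcal R}_{(\rho+\Delta)^2}(f)\ \ge\ \mathcal R_{\rho^2}(f).\tag{1}$$

At $\rho=0$ it bounds the true risk. For $\rho>0$ it bounds the risk under all shifts of size $\rho$. The whole cost of sampling is carried by the *margin* $\Delta$.

The margin $W_2(P,\widehat P_n)$ always suffices (Mohajerin Esfahani and Kuhn, 2018), but it is of order $n^{-1/d}$ in high dimension $d$ (Fournier and Guillin, 2015). Azizian, Iutzeler and Malick (2023a) obtained a margin of order $n^{-1/2}$ for smooth classes with a finite entropy integral and nondegenerate gradients, at radii below a critical value. They also treated regularized WDRO and suggested that their assumptions could be relaxed.

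This leaves open which classes satisfy (1), and with what margin. For ordinary uniform convergence, the corresponding question is answered by the fat-shattering dimension (Alon et al., 1997).

### 1.2 Contributions and related works

We answer this question in the distribution-free setting.

- We introduce the *transport dimension* and prove that it controls the sample complexity of exact generalization from above and below (Theorems 3.2 and 3.3). We assume no smoothness, uniform bound, entropy condition, nondegeneracy or critical radius.
- The lower bound applies to every certificate computed from the sample, so the empirical robust risk is a nearly minimax optimal certificate for every class.
- We determine the optimal margin for semialgebraic models (Theorem 4.1) and for overparameterized ReLU networks (Theorem 4.3).

Earlier guarantees are sufficient conditions. Shafieezadeh-Abadeh et al. (2019) treat linear models. For general losses, Lee and Raginsky (2018), An and Gao (2021), Gao (2023), and Birrell and Shen (2026) allow additive errors. The closest results are the exact bounds of Azizian et al. (2023a) and their extension to nonsmooth losses and general costs by Le and Malick (2025). Both combine sup-norm entropy with a lower bound on the dual multiplier. We borrow from them the normalization of the dual objective by the multiplier and the use of its derivative. Remark 3.5 recovers bounds of their form.

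For networks under norm-ball attacks, the general bounds of Awasthi et al. (2020) and Mustafa et al. (2022) depend polynomially on the width or the dimension. Xiao et al. (2024) avoid this under entrywise $\ell_1$ constraints, which are stronger than the Euclidean first-layer constraints used here.

Section 2 gives the setting, Section 3 the characterization, and Section 4 the applications. Complete proofs are in the appendices.

## 2 Setup and Assumptions

We write $\mu g$ for $\mathbb E_\mu[g]$. The letter $C$ denotes sufficiently large constants, universal unless stated otherwise. The notation $\widetilde\Theta$ hides powers of $\log n$.

### 2.1 Robust risk functions and their regularized versions

Let $c$ be a transport cost on a sample space $\Xi$. Fix $\varepsilon\ge0$ and, if $\varepsilon>0$, a reference Markov kernel $\pi_0$. The *dual generator* of a loss $f$ is

$$\phi_\lambda(\xi)=\begin{cases}\max_{\zeta\in\Xi}\{f(\zeta)-\lambda c(\xi,\zeta)\}&\text{if }\varepsilon=0,\\[2pt] \varepsilon\log\mathbb E_{\zeta\sim\pi_0(\cdot|\xi)}\,e^{(f(\zeta)-\lambda c(\xi,\zeta))/\varepsilon}&\text{if }\varepsilon>0.\end{cases}$$

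The robust risk around $\mu$ with *budget* $s\ge0$ is

$$\mathcal R^\mu_s(f)=\inf_{\lambda>0}\{\lambda s+\mu\phi_\lambda\}.\tag{2}$$

We set $\mathcal R_s=\mathcal R^P_s$ and $\widehat{\mathcal R}_s=\mathcal R_s^{\widehat P_n}$.

For $\varepsilon=0$ and $s>0$, (2) is the supremum of $Qf$ over all $Q$ within transport cost $s$ of $\mu$ (Blanchet and Murthy, 2019). For $\varepsilon>0$, it is the dual form of the regularized risk of Azizian et al. (2023a,b). The setting of (1) is $c(\xi,\zeta)=\frac12\|\xi-\zeta\|^2$ and $s=\rho^2$.

### 2.2 Blanket assumptions

**Assumption 1.** The space $\Xi$ is compact metric. The cost $c:\Xi^2\to[0,\bar c]$ is continuous and vanishes on the diagonal. If $\varepsilon>0$, each $\xi$ lies in the support of $\pi_0(\cdot|\xi)$.

**Assumption 2.** The class $\mathcal F$ is a Borel set of continuous functions on $\Xi$. The data are i.i.d. from a distribution on a given closed set $\mathcal X\subset\Xi$.

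The Borel condition only ensures that the events below are universally measurable. "Every $P$" means every distribution on $\mathcal X$.

### 2.3 Potentials and spending

To a loss $f$ and a multiplier $\lambda>0$ we attach a *potential* and a *spending function*:

$$u_\lambda=\phi_\lambda/\lambda,\qquad e_\lambda=-\partial_\lambda^+\phi_\lambda\in[0,\bar c].$$

The spending is the transport cost that the adversary pays at a point. For $\varepsilon=0$ it is the smallest cost of a maximizer, and for $\varepsilon>0$ it is the mean cost under the tilted kernel. Convexity in $\lambda$ gives, for $\lambda<\lambda'$,

$$(\lambda'-\lambda)e_{\lambda'}\le\phi_\lambda-\phi_{\lambda'}\le(\lambda'-\lambda)e_\lambda.\tag{3}$$

By Assumption 1, $\phi_\lambda/\lambda\to0$ as $\lambda\to\infty$, so $e_\lambda$ decreases to $0$. We use two consequences.

- **(D1)** If $s=\mu e_\lambda$, then $\lambda$ attains the infimum in (2).
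- **(D2)** If $s>0$, the infimum may be restricted to those $\lambda$ with $\mu e_\lambda\le s$.

Let $\mathcal U$ be the set of all pairs $(u,e)$ obtained from $f\in\mathcal F$ and $\lambda>0$, together with the null pair $(0,0)$.

## 3 Main results and discussions

### 3.1 The transport dimension

**Definition 3.1.** Let $b,\gamma>0$ and $\alpha\in(0,1]$. The transport dimension $\dim(b,\alpha,\gamma)$ is the supremum of the integers $m$ for which there are points $\xi_0,\dots,\xi_m\in\mathcal X$ and levels $t_1,\dots,t_m$ with the following property. For every $v\in\{\pm1\}^m$, some $(u,e)\in\mathcal U$ satisfies

$$e(\xi_0)\le b,\qquad e(\xi_i)\le b/\alpha,\qquad v_i\big(u(\xi_i)-u(\xi_0)-t_i\big)\ge\gamma\qquad(1\le i\le m).$$

The associated complexity is

$$\mathcal C(b,\tau)=\sup\big\{\alpha\gamma^2\dim(b,\alpha,\gamma):\ \alpha\gamma\ge\tau\big\}.$$

This is fat-shattering in which a pattern counts only if the adversary can afford it. The parameter $\alpha$ is the mass that can be placed on the shattered points within a budget of order $b$. The remaining mass sits at the *anchor* $\xi_0$. The null pair accounts for the fluctuations of a single loss.

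### 3.2 Characterization of exact generalization

Both theorems hold for every $\varepsilon\ge0$.

**Theorem 3.2 (Sufficiency).** Let $b,\tau>0$ and $\delta\in(0,1)$. Let $n_0\ge\mathcal C(8b,\tau)/\tau^2$ be a positive integer, and put

$$L=\log\frac{3n_0(1+\bar c/b)}{\delta},\qquad\tau'=C\tau L^{7/2}.$$

For every $P$ and every $n\ge n_0$, with probability at least $1-\delta$,

$$\forall f\in\mathcal F,\ \forall s\in[\tau',b],\qquad \mathcal R_{s-\tau'}(f)\le\widehat{\mathcal R}_s(f)\quad\text{and}\quad\widehat{\mathcal R}_{s-\tau'}(f)\le\mathcal R_s(f).$$

**Theorem 3.3 (Necessity).** Suppose that one of the following holds.

**(a)** For every $P$ and every $n\ge n_0$, with probability at least $3/4$,
$$\mathcal R_s(f)\le\widehat{\mathcal R}_{s+\tau}(f)\qquad\text{for all }f\in\mathcal F,\ s\le2b.$$

**(b)** There is a certificate $U$, computed from $n_0$ samples, such that for every $P$, with probability at least $3/4$,
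$$\mathcal R_s(f)\le U(s,f)\le\mathcal R_{s+\tau}(f)\qquad\text{for all }f\in\mathcal F,\ s\le2b.$$

Then $n_0\ge\mathcal C(b,C\tau)/(C\tau^2)$.

The sample complexity is therefore $\mathcal C(b,\tau)/\tau^2$, up to a constant factor in $b$ and logarithmic factors in $\tau$. It is the same for one-sided coverage by WDRO, for two-sided bounds by WDRO, and for two-sided bounds by any method.

We now return to margins. Let $\Delta_n(\bar\rho)$ be the infimum of those $\Delta$ for which (1) holds simultaneously for all $\rho\le\bar\rho$, with probability at least $3/4$, for every $P$ and every sample size at least $n$. Since $\mathcal R_s$ is constant for $s\ge\bar c$, we have $\Delta_n(\infty)=\Delta_n(\sqrt{\bar c})$. Set

$$\mathcal K(\Delta,\bar\rho)=\sup_{\Delta\le\rho\le\bar\rho}\frac{\mathcal C(\rho^2,\rho\Delta)}{\rho^2}.$$

**Corollary 3.4 (Optimal margin).**

1. Suppose that $n\ge\mathcal K(\Delta,12\bar\rho)/\Delta^2$ and $\Delta\le\Delta'\le\bar\rho\le\sqrt{\bar c}$, where $\Delta'=C\Delta\log^{7/2}(3n\bar c/\Delta^2)$. Then $\Delta_n(\bar\rho)\le\Delta'$.
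2. If $n<\mathcal K(C\Delta,\bar\rho/2)/(C\Delta^2)$, then $\Delta_n(\bar\rho)\ge\Delta$.

**Remark 3.5 (Earlier sufficient conditions).** For a fixed $P$, Theorem 3.2 remains true if $\mathcal U$ is restricted to multipliers $\lambda\ge\underline\lambda$, provided $Pe_{3\underline\lambda}>5b$ for every $f$. This is proved in Appendix A.3.

Suppose also that $\varepsilon=0$ and $|f|\le1$. The potential is a 1-Lipschitz function of $f/\lambda$ in sup norm, so $2^m$ patterns require $2^m$ functions in $\{f/\lambda\}\cup\{0\}$ that are $\gamma$-separated. Hence $\mathcal C\le C(1+\mathcal I^2)/\underline\lambda^2$, where $\mathcal I$ is Dudley's sup-norm entropy integral of $\mathcal F$. Up to logarithms, this gives the tolerance $(1+\mathcal I)/(\underline\lambda\sqrt n)$ of Azizian et al. (2023a).

**Remark 3.6 (Smoothness alone is not enough).** Azizian et al. (2023a) deduce $\mathcal I<\infty$ from smoothness. It must in fact be assumed, as it is by Le and Malick (2025).

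To see this, let $\Xi$ be the ball of radius 2 in $\mathbb R^d$, and let $P$ be uniform on a cube inside the unit ball. Take losses $f=\ell+g$, where $\ell$ is a coordinate function and $g$ is supported in the cube with small $C^3$ norm. Split the cube into $\Theta(n)$ equal cells, at least $2n$ of them, and put a bump in each cell containing no sample. This gives $(P-\widehat P_n)g\gtrsim_d n^{-3/d}$, while $\widehat{\mathcal R}_{\rho^2}(f)\le\widehat P_nf+2\rho$. A radius of order $n^{-1/2}$ thus fails for $d\ge7$.

### 3.3 Idea of the proofs

**Partial functions.** At each spending level, the dimension controls a potential only where its spending is below that level. These regions may have arbitrary complexity, so we cannot multiply by their indicators. Instead, we cover the partial functions using an argument of Alon et al. (2021). We merge the levels by intersecting intervals, as in adaptive estimation (Goldenshluger and Nemirovski, 1997). The resulting error adapts to the spending at each point without encoding it.

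**Removing the dual lower bound.** Chaining gives a deviation bound that grows with the mean spending under both $P$ and $\widehat P_n$. Optimality of a multiplier controls only one of these means. We show that a small increase of the multiplier halves the excess of the other. Logarithmically many increases then suffice.

**Necessity.** By (D1), a comparison of robust risks implies a comparison of mean potentials. On a shattered set, this forces accurate estimation of a multinomial distribution.

## 4 Examples: parametric and overparameterized models

In this section, $\varepsilon=0$ and $c(\xi,\zeta)=\frac12\|\xi-\zeta\|^2$.

### 4.1 Semialgebraic models

The ascending slope of $f$ is

$$|\nabla^+f|(\xi)=\limsup_{\zeta\to\xi,\ \zeta\in\Xi}\frac{[f(\zeta)-f(\xi)]_+}{\|\zeta-\xi\|},$$

with value $0$ at isolated points. Consider the condition that, for some $A<\infty$ and all $f\in\mathcal F$,

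$$|f(\xi)-f(\xi')|\le A\big(|\nabla^+f|(\xi)+|\nabla^+f|(\xi')\big).\tag{4}$$

**Theorem 4.1.** Let $\mathcal X$, $\Xi$ and the family $(f_\theta)_{\theta\in\Theta}$ be semialgebraic, with $\Theta$ possibly unbounded and some loss nonconstant on $\mathcal X$. There is a rational $\beta\in[1/4,1/2]$ such that

$$\Delta_n(\infty)=\widetilde\Theta(n^{-\beta}),$$

with constants depending on the model. If (4) holds on a neighborhood of $\mathcal X$ in $\Xi$, then $\beta=1/2$. Conversely, $\beta=1/2$ implies (4) on $\mathcal X$.

In particular, when $\mathcal X=\Xi$, condition (4) characterizes the parametric rate.

For the remaining examples, take $\mathcal X=\overline{\mathbb B}_d(0,1)\times[-1,1]$, $\Xi=2\mathcal X$, and the regression loss

$$f_h(x,y)=|y-h(x)|.$$

**Example 4.2 (Biases change the exponent).** Let $h$ range over a fixed ReLU architecture with unrestricted weights.

Without biases, $f_h$ is positively homogeneous. Moving radially shows that $0\le f_h\le3|\nabla^+f_h|$ in the interior of $\Xi$. So (4) holds there, and $\beta=1/2$.

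With biases and at least two first-layer units, the class contains $M\psi(x_1)$ for every $M>0$, where $\psi(a)=(a+\frac12)_+-(a-\frac12)_+$. Then $\beta=1/4$, as shown in Appendix D.

### 4.2 Networks of arbitrary width

Let $\mathcal N_0$ consist of the affine functions $\langle w,x\rangle+w_0$ with $\|w\|+|w_0|\le1$. Let $\mathcal N_{D+1}$ be the absolutely convex hull of $\{h,h_+:h\in\mathcal N_D\}$. These are the ReLU networks of bounded path norm and any width.

**Theorem 4.3.** Fix $D\ge1$ and let $\mathcal F=\{f_h:h\in\mathcal N_D\}$. For $n\ge 3$ and $n^{-1/2}\log^Cn\le\bar\rho\le1/50$,

$$\sup_{d\ge1}\ \Delta_n(\bar\rho)=\widetilde\Theta\big((\bar\rho/n)^{1/3}\big),$$

with constants depending only on $D$. The lower bound uses one hidden layer and $d=O((n/\bar\rho)^{2/3})$.

At the smallest radii, this certifies the true risk with a margin of order $n^{-1/2}$, up to logarithms, whatever the width and dimension. Shifts of fixed size require the margin $n^{-1/3}$, although the class has ordinary Rademacher complexity $O(n^{-1/2})$.

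## 5 Conclusion and perspectives

The transport dimension plays for exact generalization the role that the fat-shattering dimension plays for uniform convergence. It separates models that classical complexity measures treat alike.

We have not optimized the logarithms. Our lower bounds concern worst-case distributions and guarantees that include shifts. A particular distribution, or the unshifted inequality alone, may admit a smaller margin.

# Appendices

Appendices A and B prove the two directions of the characterization, and Appendix C converts budgets into margins. Appendices D and E treat the examples.

## A Proof of Theorem 3.2

Put $B=8b$. For a pair $(u,e)$, let $w=1+e/B$, and call the pair *anchored at* $\xi_0$ if $e(\xi_0)\le B$. The hypothesis says that

$$\dim(B,\alpha,\gamma)\le\frac{n_0\tau^2}{\alpha\gamma^2}\qquad\text{whenever }\alpha\gamma\ge\tau.\tag{5}$$

An anchored pair and the null pair shatter a single point $\xi$, with $\alpha=1/w(\xi)$ and $\gamma=|u(\xi)-u(\xi_0)|/2$ when this is positive. So (5) gives

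$$|u-u(\xi_0)|\le2\tau\max\{w,\sqrt{n_0w}\}\qquad\text{on }\mathcal X.\tag{6}$$

### A.1 Covers adapted to the spending

**Lemma A.1.** Let $\mathcal G$ be a family of partial functions on a finite set $Z$, with values in $[-M,M]$. Suppose that no $m+1$ points are $\gamma$-shattered by functions defined on all of them. Then there is $\mathcal V\subset\mathbb R^Z$ with

$$\log|\mathcal V|\le Cm\log^2\big(|Z|(2+M/\gamma)\big)$$

such that each $g\in\mathcal G$ is, on its domain, within $2\gamma$ of some $v\in\mathcal V$.

*Proof.* Let $Y=Z\times(\gamma\mathbb Z\cap[-M-2\gamma,M+2\gamma])$. A function $g$ labels $(z,t)\in Y$ with $+$ if $g(z)\ge t+\gamma$ and with $-$ if $g(z)\le t-\gamma$. Other points are unlabeled. These partial labelings shatter at most $(|Y|+1)^m$ subsets of $Y$.

We complete them by the halving argument of Alon et al. (2021). For a family $H$ of partial labelings, let $S(H)$ count its shattered sets. If $H_\pm$ are the subfamilies giving label $\pm$ to a point, then $S(H_+)+S(H_-)\le S(H)$. Indeed, a set shattered by both subfamilies is still shattered by $H$ after adding that point.

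Visit $Y$ in a fixed order, and predict at each point the label whose subfamily has the larger $S$. If $g$ gives the opposite label, correct the prediction and replace $H$ by the subfamily that agrees with $g$ at this point. Each correction at least halves $S(H)\ge1$, so there are at most $m\log_2(|Y|+1)$ corrections. Their positions determine the completed labeling. Hence there are at most $(|Y|+1)^{m\log_2(|Y|+1)}$ completed labelings.

Let $v(z)$ be the largest $t$ labeled $+$, or $0$ if there is none. On the domain of $g$, we have $g-2\gamma<v<g+\gamma$. ∎

**Lemma A.2.** Let $Z\subset\mathcal X$ have at most $2n_0$ points, and let $\xi_0\in Z$ and $\eta\ge\tau$. There is $\mathcal H_\eta\subset\mathbb R^Z$ with $\log|\mathcal H_\eta|\le CL^3n_0\tau^2/\eta^2$ such that every pair anchored at $\xi_0$ has some $h\in\mathcal H_\eta$ with

$$|u-u(\xi_0)-h|\le8\max\{\eta\sqrt w,\tau w\}\qquad\text{on }Z.$$

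*Proof.* Write $g=u-u(\xi_0)$. Let $K\le CL$ be the least nonnegative integer with $2^KB\ge\bar c$. For $0\le k\le K$, put

$$\gamma_k=\max\{\eta2^{k/2},\tau2^k\}.$$

Restrict each $g$ to $\{e\le2^kB\}$. By (5) with $\alpha=2^{-k}$, these partial functions $\gamma_k$-shatter at most $n_0\tau^2/\eta^2$ points. Their range is bounded by (6). Lemma A.1 therefore gives a cover $\mathcal V_k$ with $\log|\mathcal V_k|\le CL^2n_0\tau^2/\eta^2$.

For each $(v_0,\dots,v_K)\in\prod_k\mathcal V_k$, define $h$ as follows. Let $I_k(z)=[v_k(z)-2\gamma_k,v_k(z)+2\gamma_k]$. Take the least $k$ for which $\bigcap_{j\ge k}I_j(z)$ is nonempty, and let $h(z)$ be the minimum of that intersection. These functions form $\mathcal H_\eta$.

Suppose that the $v_k$ approximate $g$, and let $k$ be minimal with $e(z)\le2^kB$. Then $g(z)\in I_j(z)$ for every $j\ge k$, so $h(z)\in I_k(z)$. Thus $|g(z)-h(z)|\le4\gamma_k$. Since $2^k\le2w(z)$, the claim follows. ∎

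### A.2 Concentration of the potentials

**Proposition A.3.** Let $T=C\tau L^{5/2}$. With probability at least $1-\delta$, every $(u,e)\in\mathcal U$ with $\min\{Pe,\widehat P_ne\}\le b$ satisfies

$$|(P-\widehat P_n)u|\le T\Big(1+\frac{Pe+\widehat P_ne}{b}\Big).\tag{7}$$

*Proof.* **Step 1: two samples.** Let $Q,Q'$ be the empirical measures of two independent samples of size $n_0$. We show that, with probability at least $1-\delta/2$, every pair anchored at one of the $2n_0$ points satisfies

$$|(Q-Q')u|\le C\tau L^{5/2}\,\bar w,\qquad\text{where }\bar w=Qw+Q'w.\tag{8}$$

Pair the two samples and swap each pair independently at random, which preserves their law. Condition on the points. For any $a\in\mathbb R^{n_0}$ and independent random signs $\sigma_i$, with probability at least $1-2\exp(-x)$,

$$\Big|\sum_i\sigma_ia_i\Big|\le\min_{a=a'+a''}\big\{\sqrt{2x}\,\|a'\|_2+\|a''\|_1\big\}.\tag{9}$$

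This is Hoeffding's inequality applied to a minimizing decomposition.

Let $J=\lceil\log_2\sqrt{n_0}\rceil$. For $0\le j\le J$, approximate $g=u-u(\xi_0)$ by $h_j\in\mathcal H_{2^j\tau}$, and put $h_{J+1}=0$. Lemma A.2 and (6) give

$$|g-h_0|\le8\tau w,\qquad|h_j-h_{j+1}|\le C\tau(2^j\sqrt w+w).$$

So the vector of paired differences of $h_j-h_{j+1}$ splits as $a'+a''$, with $\|a'\|_2\le C2^j\tau\sqrt{n_0\bar w}$ and $\|a''\|_1\le C\tau n_0\bar w$.

Apply (9) with $x=CL^3n_04^{-j}$. Since $n_04^{-j}\ge1/4$, a union bound covers all anchors, all $j$ and all choices of $(h_j,h_{j+1})$. Each increment then contributes at most $C\tau L^{3/2}\bar w$ to $|(Q-Q')u|$. Summing over $j$ proves (8).

**Step 2: symmetrization.** Suppose that the data violate (7), and fix a violating pair. It has an anchor, so (6) applies. Draw $Q$ from $P$, and draw $Q'$ from the data without replacement. Unconditionally, $Q$ and $Q'$ are distributed as in Step 1.

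Let $(\mu,\mu')$ be $(P,Q)$ or $(\widehat P_n,Q')$. We bound the part of $g$ on $\{w\le n_0\}$ through its variance, and the rest through its absolute mean. Conditionally on the data, this gives

$$\mathbb E|(\mu-\mu')u|\le2\tau\sqrt{\mu w}+4\tau\,\mu w\le6\tau\,\mu w.$$

By Markov's inequality, with probability at least $1/2$, both choices of $(\mu,\mu')$ satisfy

$$|(\mu-\mu')u|\le48\tau\,\mu w\qquad\text{and}\qquad\mu'e\le8\,\mu e.$$

In that case one of the $2n_0$ points is an anchor, and $\bar w\le8(Pw+\widehat P_nw)$. If the constant in $T$ is large enough, (8) then fails. So (7) fails with probability at most $2\cdot\delta/2$. ∎

### A.3 From potentials to robust risks

Assume (7). Fix $f$ and let $\{\mu,\nu\}=\{P,\widehat P_n\}$. Let $K$ be the least nonnegative integer with $2^Kb\ge\bar c$, and put $T'=(6K+7)T\le\tau'$. It suffices to show that $\mathcal R^\nu_{s-T'}(f)\le\mathcal R^\mu_s(f)$ for $T'\le s\le b$.

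Take any $\lambda_0>0$ with $\mu e_{\lambda_0}\le b$. Set

$$\theta=6T/b\le1,\qquad\lambda_j=(1+\theta)^j\lambda_0,\qquad a_j=\nu e_{\lambda_j}.$$

Spending is nonincreasing in $\lambda$, so (7) gives $|(\nu-\mu)\phi_{\lambda_j}|\le\lambda_jT(2+a_j/b)$ for all $j$. Using both sides of (3),

$$\theta\lambda_ja_{j+1}\le\nu(\phi_{\lambda_j}-\phi_{\lambda_{j+1}})\le\theta\lambda_jb+3\lambda_jT(2+a_j/b).$$

This says that $a_{j+1}\le2b+a_j/2$. Since $a_0\le\bar c$,

$$a_K\le5b.\tag{10}$$

It follows that $\nu\phi_{\lambda_K}\le\mu\phi_{\lambda_K}+7\lambda_KT\le\mu\phi_{\lambda_0}+7\lambda_KT$. Moreover,

$$s-6KT\le s(1-K\theta)\le s(1+\theta)^{-K}.$$

Therefore

$$\mathcal R^\nu_{s-T'}(f)\le\lambda_K(s-6KT)+\mu\phi_{\lambda_0}\le\lambda_0s+\mu\phi_{\lambda_0}.$$

Taking the infimum over $\lambda_0$ and using (D2) proves Theorem 3.2. ∎

*The restriction in Remark 3.5.* The proof of (7) applies unchanged to the restricted family. We may assume $T'\le b$, so that $K\theta\le1$ and $\lambda_K\le3\lambda_0$. If $\widehat P_ne_{\underline\lambda}\le b$, then (10) with $\lambda_0=\underline\lambda$ would give $Pe_{3\underline\lambda}\le5b$, which is excluded. Also $Pe_{\underline\lambda}>b$. Hence every multiplier used above exceeds $\underline\lambda$.

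## B Proof of Theorem 3.3

Fix $\alpha,\gamma$ with $\alpha\gamma\ge C\tau$, and a shattered set of finite size $m_0\ge1$. Its points, including the anchor, are necessarily distinct. We show that $n_0\ge\alpha\gamma^2m_0/(C\tau^2)$.

We first remove the null pair, which realizes at most one pattern.

- If $m_0\ge2$, fix the last sign so as to exclude that pattern, and discard the last point. This leaves $m=m_0-1$ points shattered by pairs coming from $\mathcal F$.
- If $m_0=1$, put $m=1$ and keep one pair with $|u(\xi_1)-u(\xi_0)|\ge\gamma$.

Call the retained pairs *witnesses*, and write $g=(u(\xi_i)-u(\xi_0))_{i\le m}$. In both cases, every $z\in\mathbb R^m$ has a witness with $|\langle z,g\rangle|\ge\gamma\|z\|_1$.

Let $\mu,\nu$ be supported on $\{\xi_0,\dots,\xi_m\}$, with $\mu(\xi_0)\ge1-\alpha$. Every witness has $s:=\mu e\le2b$. By (D1) and (2), its loss $f$ satisfies

$$\mathcal R^\mu_s(f)\le\mathcal R^\nu_{s+\tau}(f)\quad\Longrightarrow\quad(\mu-\nu)u\le\tau.\tag{11}$$

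Put $p=\alpha/(2m)$.

**Case (a).** Let $P$ give mass $p$ to each of $\xi_1,\dots,\xi_m$ and the rest to $\xi_0$. Take $n=\lfloor10^{-4}\alpha\gamma^2m/\tau^2\rfloor$. For $C$ large, $np\ge10^4$. The variables $z_i=p-\widehat P_n(\xi_i)$ have standard deviation $\sigma\ge50\tau/(\gamma m)$.

Every atom of $P$ has mass at least $p$. So a centered function of one sample is bounded by $p^{-1/2}$ times its standard deviation, and the Berry–Esseen error for its sample mean is at most $(np)^{-1/2}\le0.01$. In particular,

$$\Pr(\langle z,t\rangle\ge0)\ge0.49,\qquad\Pr(|z_i|\le\sigma/10)\le0.1.$$

By Markov's inequality, at least half of the $|z_i|$ exceed $\sigma/10$ with probability at least $0.8$.

If $m_0\ge2$, then with probability at least $0.29$ the witness of the pattern $\operatorname{sign}z$ satisfies

$$(P-\widehat P_n)u\ge\langle z,t\rangle+\gamma\|z\|_1\ge\gamma m\sigma/20>\tau.$$

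If $m_0=1$, then $z_1g_1\ge\gamma\sigma/10>\tau$ with probability at least $0.45$. By (11), the guarantee fails at sample size $n$ in both cases. Hence $n_0>n$.

**Case (b).** Let $\eta=10\tau/(\alpha\gamma)\le1/2$. For $v\in\{\pm1\}^m$, let $P_v$ give mass $p(1+\eta v_i)$ to $\xi_i$ and the rest to $\xi_0$.

Suppose that one certificate is valid for both $P_v$ and $P_{v'}$. Then (11) gives $|(P_v-P_{v'})u|\le\tau$ for every witness. So $v$ and $v'$ differ in at most $\tau/(2p\eta\gamma)=m/10$ coordinates.

Estimate $v$ by any index for which the observed certificate is valid, choosing arbitrarily if there is none. The expected Hamming error is at most $m/10+m/4$.

Neighboring distributions have $\chi^2$-divergence at most $16p\eta^2$. By Pinsker's inequality, their $n_0$-fold products are within total variation $\sqrt{8n_0p\eta^2}$. Assouad's lemma gives

$$\tfrac m2\big(1-\sqrt{8n_0p\eta^2}\big)\le0.35\,m,$$

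and hence $n_0\ge10^{-4}\alpha\gamma^2m/\tau^2$. ∎

## C Proof of Corollary 3.4

For the first item, consider the radii $r=2^j\Delta'\in[\Delta',4\bar\rho]$. Apply Theorem 3.2 to each, with $n_0=n$, $b=r^2$ and $\tau=\sqrt8\,r\Delta$, and share the failure probability $1/4$ equally. The sample size condition holds because $\sqrt8\,r\le12\bar\rho$. For a large enough constant in $\Delta'$, we have $\tau'\le r\Delta'/2$.

Given $\rho\le\bar\rho$, choose $r$ with $\rho+\Delta'\le r\le2(\rho+\Delta')$. Then $s=(\rho+\Delta')^2$ satisfies $s\le b$ and $s-\tau'\ge\rho^2$, which proves (1).

For the second item, suppose that $\Delta_n(\bar\rho)<\Delta$, and let $C\Delta\le\rho\le\bar\rho/2$. For $s\le2\rho^2$, we have $(\sqrt s+\Delta)^2\le s+4\rho\Delta$. Apply Theorem 3.3(a) with $b=\rho^2$ and $\tau=4\rho\Delta$, and take the supremum over $\rho$. ∎

## D Proof of Theorem 4.1

**The exponent.** Define

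$$\omega(\Delta)=\sup\Big\{\frac{|u(\xi)-u(\xi')|}{r}:\ (u,e)\in\mathcal U,\ \ \xi,\xi'\in\mathcal X,\ \ r\ge\Delta,\ \ e(\xi),e(\xi')\le r^2\Big\}.$$

Potentials have oscillation at most $\bar c$, and $\phi_\lambda\to f$ as $\lambda\to\infty$. Thus $\omega$ is nonincreasing and $0<\omega(\Delta)\le\bar c/\Delta$.

By the Tarski–Seidenberg theorem, $u$, $e$ and $\omega$ are semialgebraic in all their arguments. A positive semialgebraic function is asymptotic at $0$ to a multiple of a rational power (Bochnak et al., 1998). So $\omega(\Delta)\asymp\Delta^{-a}$ for some rational $a\in[0,1]$. Semialgebraic families of sets have finite VC dimension (van den Dries, 1998, Ch. 5), so $\dim(b,\alpha,\gamma)\le V$ for a constant $V$.

For small $\Delta$, we claim that

$$\omega(\Delta)^2/4\le\mathcal K(\Delta,\sqrt{\bar c})\le\mathcal K(\Delta,\infty)\le V\omega(\Delta)^2.$$

For the upper bound, $\dim(\rho^2,\alpha,\gamma)\ge1$ with $\rho\ge\Delta$ implies $\gamma\le\omega(\Delta)\rho/\sqrt\alpha$. For the lower bound, we may restrict to $r\le\sqrt{\bar c}$ in the definition of $\omega$. A nearly optimal pair and the null pair then shatter one point, with $\rho=r$, $\alpha=1$ and $\gamma=|u(\xi)-u(\xi')|/2\ge r\Delta$.

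Corollary 3.4 now gives the rate, with $\beta=1/(2+2a)$. In particular, $\beta=1/2$ exactly when $\omega$ is bounded.

**Sufficiency of (4).** Suppose that (4) holds within distance $R$ of $\mathcal X$, and that $e(\xi),e(\xi')\le r^2\le R^2/2$. The nearest maximizers lie within $\sqrt2\,r$ of $\xi$ and $\xi'$. By optimality, their ascending slopes are at most $\sqrt2\,\lambda r$. Hence

$$|u(\xi)-u(\xi')|\le2\sqrt2\,Ar+r^2.$$

For larger $r$, the ratio defining $\omega$ is at most $\sqrt2\,\bar c/R$. So $\omega$ is bounded.

**Necessity of (4).** Suppose that $\omega\le A$, and let $G$ exceed the ascending slopes at $\xi,\xi'\in\mathcal X$. As $\lambda\to\infty$, maximizers $\zeta$ for $\xi$ converge to $\xi$. So eventually

$$\tfrac\lambda2\|\zeta-\xi\|^2\le f(\zeta)-f(\xi)\le G\|\zeta-\xi\|.$$

Thus $e(\xi)\le2G^2/\lambda^2$, and likewise at $\xi'$. It follows that $|\phi_\lambda(\xi)-\phi_\lambda(\xi')|\le\sqrt2\,AG$. Letting $\lambda\to\infty$ and decreasing $G$ proves (4). ∎

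**Networks with biases.** As $M\to\infty$, $f_{M\psi}/M$ converges uniformly to $\psi(x_1)$. This limit is locally constant at the two points with $x_1=\pm1$ and all other coordinates zero. For a large fixed $\lambda_0$, each of them is therefore its own unique maximizer. By compactness, the pairs for $f_{M\psi}$ and $\lambda=M\lambda_0$ have spending tending to $0$ at both points, while their potential gap tends to $1/\lambda_0$. Hence $\omega(\Delta)\ge1/(\lambda_0\Delta)$, and $\beta=1/4$.

## E Proof of Theorem 4.3

Constants may now depend on $D$. Put $t=1/\lambda$ and

$$T_th(x)=\sup_{z\in\mathbb R^d}\Big\{h(x+z)-\frac{\|z\|^2}{2t}\Big\}.$$

Every maximizer defining $\phi_\lambda$ moves $y$ by at least $\min\{t,1\}$. So an anchor with spending at most $\rho^2\le1/16$ forces $t\le\sqrt2\,\rho$. For $t\le1/2$, the constraint $\zeta\in\Xi$ can be dropped because $h$ is 1-Lipschitz. Then

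$$\phi_\lambda(x,y)=\tfrac t2+\max_\pm\{\pm y+T_t(\mp h)(x)\},\qquad|\phi_\lambda|\le3,\qquad e_\lambda\le3t^2.\tag{12}$$

### E.1 Upper bound

We use two known facts.

- The contraction inequality bounds the Rademacher complexity of $\mathcal N_D$, on any $m$ points of norm at most 2, by $C/\sqrt m$ in every dimension (Bartlett and Mendelson, 2002). Its fat-shattering dimension at scale $\gamma$ is thus at most $C\gamma^{-2}$.
- Consider a class bounded by 1 on $N$ points, and let $\gamma<1/2$ and $\eta\in(0,1)$. Its sup-norm entropy at scale $\gamma$ is at most $Cv\log(2N/\gamma)\log^\eta(2N)$, where $v$ is its fat-shattering dimension at scale $\eta\gamma/C$ (Rudelson and Vershynin, 2006).

Each $h\in\mathcal N_D$ has a matrix $\Sigma\succeq0$ with $\operatorname{tr}\Sigma\le1$ and

$$|h(x)-h(x')|^2\le(x-x')^\top\Sigma(x-x').$$

Indeed, this holds for affine functions. It is preserved by the ReLU, and by absolutely convex combinations through the Cauchy–Schwarz inequality. So $h$ is $k^{-1/2}$-Lipschitz orthogonally to the top $k$ eigenvectors of $\Sigma$. Let $A$ be the matrix with these eigenvectors as columns.

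Suppose that $m$ points are shattered with parameters $(\rho^2,\alpha,\rho\gamma)$, where $\rho\le12\bar\rho$. By (12), $\gamma\le9$. Take $k=\min\{d,\lceil C\rho/\gamma\rceil\}$.

We discretize the perturbations as in Mustafa et al. (2022), but only in these $k$ directions. Let $\mathcal Z$ be a $(\gamma/C)$-net of the unit ball of $\mathbb R^k$, and set $H(x,z)=h(x+2tAz)$. Then $H\in\sqrt2\,\mathcal N_D$ on $\mathbb R^{d+k}$, and

$$\Big|T_t(\pm h)(x)-\max_{z\in\mathcal Z}\{\pm H(x,z)-2t\|z\|^2\}\Big|\le\gamma/20.$$

Here the discarded directions, if any, gain at most $t/(2k)$, and the net loses at most $6t\gamma/C$.

Consider two pairs whose values of $t$ differ by at most $\rho\gamma/C$, and whose functions $H$ differ by at most $\gamma/C$ on the $(m+1)|\mathcal Z|$ points $(x_i,z)$. By (12), their potentials differ by less than $\rho\gamma$ at each of $\xi_0,\dots,\xi_m$. So they cannot realize different patterns.

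Put $N=16(m+1)|\mathcal Z|$ and $\eta=1/\log\log N$. Counting patterns with the two facts above gives

$$m\le C\gamma^{-2}\log(CN/\gamma)(\log\log N)^2.$$

Since $\log|\mathcal Z|\le k\log(C/\gamma)$, we obtain $m\le k\gamma^{-2}\log^C(C/\gamma)$. Only $\gamma\ge\Delta$ enters $\mathcal K$, so

$$\mathcal K(\Delta,12\bar\rho)\le(1+\bar\rho/\Delta)\log^C(C/\Delta).$$

The first item of Corollary 3.4 gives the upper bound.

### E.2 A network that verifies a proof

The network will store codewords. To gain, the adversary must write in its perturbation a proof that a designated stored bit equals 1.

The construction adapts proofs of proximity (Ben-Sasson et al., 2006), the nested codes of Kumar and Mon (2024), and the trade-off between proof length and communication of Aaronson and Wigderson (2009). Feldman (2016) showed earlier that maxima can destroy dimension-free uniform convergence.

**Lemma E.1.** Let $K=2^q$ with $q\ge1$, and let $B=Cq^7$. There are a linear code $\mathsf C\subset\mathbb F_2^K$ of dimension at least $K/2$, and a function $G(v',v'',j,z)$ on $\mathbb R^K\times\mathbb R^K\times\mathbb R^q\times\mathbb R^{K-1}$, with the following properties.

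1. If $v',v'',j$ are binary and $v=v'\oplus v''\in\mathsf C$, then $\max_zG=v_j$. The maximum is attained at a binary $z$.
2. $G=\sum_ia_i(\langle w_i,\cdot\rangle+w_{i0})_+$, with $\sum_i|a_i|(\|w_i\|_1+|w_{i0}|)\le B$.
3. $G$ is $(B/K)$-Lipschitz in each coordinate of $v'$ and $v''$.

*Proof.* Let $W=1000q^2$, and write $|\cdot|$ for relative Hamming weight.

**Step 1: the code.** For each length $\ell=K/2^l$ with $1\le l\le q$, we construct a binary matrix $H_l$ such that

$$1/W\le|a|<3/W\quad\Longrightarrow\quad|H_la|\ge1/4.\tag{13}$$

If $\ell\le W/3$, no such $a$ exists. We then take no rows and set $|H_la|=0$.

Otherwise take $R=\lfloor48\ell\log W/W\rfloor+1$ independent rows, each the sum of $W$ uniformly random basis vectors. A fixed $a$ as in (13) violates each row with probability at least $(1-\exp(-2))/2>0.43$. By Hoeffding's inequality, (13) fails for this $a$ with probability at most $\exp(-R/16)$. There are at most $W^{3\ell/W}$ such vectors, so a suitable $H_l$ exists. It has $R\le51\ell\log W/W$ rows.

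Let $\mathsf C$ consist of the words whose dyadic blocks of length $K/2^l$ all lie in $\ker H_l$, for every $l$. This imposes at most $51qK\log W/W\le K/2$ linear constraints.

**Step 2: the verifier.** Write $z=(z^1,\dots,z^q)$, with $z^l$ of length $K/2^l$, and put $z^0=v'\oplus v''$. Let $z^l[0]$ and $z^l[1]$ be the two halves of $z^l$. On binary inputs, define

$$V=\sum_{l=1}^q\Big(\big|z^l\oplus z^{l-1}[j_l]\big|+|H_lz^l|\Big),\qquad G_0=z^q-WV.$$

Let $v^l$ be the block of $v$ selected by $j_1,\dots,j_l$. The honest choice $z^l=v^l$ gives $G_0=v_j$. If $V\ge1/W$, then $G_0\le0\le v_j$.

Suppose that $V<1/W$. We show by induction that $|z^l\oplus v^l|<1/W$. The bound at level $l-1$ gives $|z^l\oplus v^l|<2/W+V<3/W$. If this weight were at least $1/W$, then (13) would give $|H_lz^l|\ge1/4>V$, which is impossible. At level $q$ we get $z^q=v_j$, so $G_0\le v_j$.

**Step 3: real inputs.** Each mismatch indicator in $V$ depends on at most six bits, and each row of $H_l$ is a parity of at most $W$ bits. So $G_0$ is a constant plus a combination of parities over sets $S$ of at most $W$ variables. The constant and the coefficients $a_S$ have total absolute value $O(qW)$.

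Replace each parity by the distance from the sum of its variables to $\{0,2,\dots,2W\}$. For each coordinate $z_i$, subtract

$$\Big(\sum_{S\ni i}|a_S|\Big)\operatorname{dist}(z_i,\{0,1\}).$$

Call the result $G$. Rounding $z$ to the nearest binary vector cannot decrease $G$, which proves item 1.

Each distance function is a combination of $O(W)$ ReLUs with bounded coefficients and biases $O(W)$. The total in item 2 is therefore $O(qW^3)$. Finally, each coordinate of $v'$ or $v''$ occurs in just one mismatch indicator, whose weight is $2W/K$. This proves item 3. ∎

### E.3 Lower bound

Put $\rho=\bar\rho/2$ and $t=\rho/2$. For a large $K=2^q$ and a large constant $C_1$, set

$$\gamma=\frac{t}{16B^2K},\qquad M=\Big\lfloor\frac{K^2}{C_1t^2}\Big\rfloor\ge K.$$

Choose a set $J$ of $K/2$ coordinates on which $\mathsf C$ realizes every pattern. With $\mathbf e_i$ the standard basis of $\mathbb R^M$, consider the points

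$$x_{ij}=\Big(\frac{\mathbf e_i}{2},\ \frac{j}{2\sqrt q},\ 0\Big)\in\mathbb R^M\times\mathbb R^q\times\mathbb R^{K-1},\qquad i\le M,\ j\in J,$$

all with label $y=-1$.

Given bits $\sigma_{ij}$, choose for each $i$ a codeword whose $j$-th bit is $\sigma_{ij}$ for all $j\in J$. Split it as $v'_i\oplus v''_i$, with the $v'_i$ independent and uniformly random. Let $S'$ and $S''$ have columns $2v'_i-\mathbf 1$ and $2v''_i-\mathbf 1$. Each is a $K\times M$ matrix of independent signs, so for some splitting both have operator norm $O(\sqrt M)$. Define

$$h(x^1,x^2,x^3)=\gamma\,G\Big(\tfrac12\mathbf 1+S'x^1,\ \tfrac12\mathbf 1+S''x^1,\ 2\sqrt q\,x^2,\ \frac{x^3}{2B\gamma}\Big).$$

By item 2 of Lemma E.1, its path norm is at most $\gamma B\max\{2\sqrt M,1/(2B\gamma)\}\le1/2$.

Writing the honest proof into $x^3$ costs at most $K(2B\gamma)^2/(2t)=\gamma/8$. Hence $T_th(x_{ij})\ge\gamma\sigma_{ij}-\gamma/8$.

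For the reverse bound, item 1 gives $h\le\gamma\sigma_{ij}$ when only $x^3$ moves. By items 2 and 3, the Lipschitz constant $\Lambda$ of $h$ in $(x^1,x^2)$ satisfies $\Lambda^2\le C\gamma^2B^2(M/K+q)$. Moving these coordinates therefore gains at most

$$t\Lambda^2/2\le C\gamma\,(1/C_1+q/K)\le\gamma/8.$$

Thus $|T_th(x_{ij})-\gamma\sigma_{ij}|\le\gamma/8$ at all $MK/2$ points.

Since $y=-1$ and $|h(x_{ij})|\le1/2$, (12) gives $u=t(1+t/2+T_th)$ and $e\le\rho^2$ at these points. Use one of them as the anchor, with its bit fixed to $0$. Then

$$\dim(\rho^2,1,\rho\gamma/8)\ge MK/2-1.$$

Choose $K\asymp(n\bar\rho^2)^{1/3}$ so that this dimension exceeds $n$. Then $\mathcal K(\gamma/8,\rho)>n\gamma^2/64$, and the second item of Corollary 3.4 gives

$$\Delta_n(\bar\rho)\ge\frac{\gamma}{8C}\ge\frac{(\bar\rho/n)^{1/3}}{\log^Cn}.$$

The input dimension is $M+q+K-1=O((n/\bar\rho)^{2/3})$. ∎
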